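\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\Id}{\mathrm{I_d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of JKO flow models under a weak first-order condition}
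\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A JKO flow model carries data to noise through a sequence of learned Wasserstein proximal steps. Cheng, Lu, Tan and Xie proved that it converges exponentially fast if each step leaves a Wasserstein gradient that is small in $L^2$. This hypothesis involves the score of the transported density, and no smooth network satisfies it for data as simple as the uniform law on a cube. We prove exponential convergence when the gradient is only small against Lipschitz vector fields. This is the case as soon as one more residual block cannot lower the training loss appreciably, and it allows the learned step to be arbitrarily far from the exact one. For a smooth $\lambda$-strongly log-concave target, any step size $\gamma$ and any $\theta<1$, the Wasserstein and Hellinger errors after $n$ steps are $O((1+\theta\gamma\lambda)^{-n}+\eps)$, where $\eps$ is the weak residual. The constants do not depend on the dimension. As a result, the model generates the data to total variation error $O(\eps)$ in $O(\log(1/\eps))$ steps. The order in $\eps$ is optimal, $\theta>1$ is impossible even for exact steps, and the Hellinger distance cannot be replaced by the Kullback--Leibler divergence.
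\end{abstract}

\section{Introduction}

A progressive flow model learns an invertible map from the data distribution to a reference density $q$, usually Gaussian, one piece at a time. In the JKO flow model \cite{XCX}, each piece is trained to perform a step of the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO} for the Kullback--Leibler (KL) divergence. Given $p_n$, the step minimizes
\begin{equation}\label{eq:F}
F_{n+1}(\rho)=G(\rho)+\frac1{2\gamma}\W^2(p_n,\rho),\qquad G(\rho)=\KL(\rho\|q).
\end{equation}
Training solves \eqref{eq:F} only approximately, so the value of a convergence theorem depends on what it asks of the training.

Cheng, Lu, Tan and Xie \cite{CLTX} ask that $F_{n+1}$ have a strong subgradient $\xi_{n+1}$ at the learned density $p_{n+1}$ with
\begin{equation}\label{eq:strong}
\|\xi_{n+1}\|_{L^2(p_{n+1})}\le\eps_0 .
\end{equation}
Their main result \cite[Theorem 4.3]{CLTX} applies to objectives that are $\lambda$-convex along generalized geodesics, with $0<\lambda\le1$ and $\gamma<2$. It states that
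\begin{equation}\label{eq:old}
\W^2(p_n,q)\le(1+\gamma\lambda/2)^{-n}\W^2(p_0,q)+4\eps_0^2/\lambda^2 ,
\end{equation}
together with a bound on the objective that yields a generation error $O(\eps_0)$ in total variation (TV). They leave open whether training can be shown to deliver \eqref{eq:strong}. One obstacle is that $\xi_{n+1}$ contains the score $\nabla\log p_{n+1}$. If the data density has a jump and the network is smooth, then \eqref{eq:strong} fails for every $\eps_0$.

In this paper we replace \eqref{eq:strong} by a weak condition, in which the first variation of the loss is tested against Lipschitz vector fields and the derivative falls on the test field (Assumption \ref{as:weak}). The condition follows from \eqref{eq:strong}, and also from a small optimality gap in \eqref{eq:F}. It already holds if appending one $\frac12$-Lipschitz residual block cannot lower the loss by much, and a finite local search reaches such a point for all data with finite KL divergence (Propositions \ref{prop:suff} and \ref{prop:strict}).

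Our main result (Theorem \ref{thm:main}) is that this is enough. If $q=e^{-V}$ with $\lambda\le\nabla^2V\le L$, then for all $\gamma>0$ and $\theta\in[\frac12,1)$,
\[
\lambda\W^2(p_n,q)+\Hel^2(p_n,q)\le C_*\left[(1+\theta\gamma\lambda)^{-2n}\lambda\W^2(p_0,q)+\eps^2\right].
\]
Here $\Hel$ is the Hellinger distance, $\eps$ is the weak residual, and $C_*$ depends only on $\theta$, $L/\lambda$ and $\gamma\lambda$. The exponential rate is faster than in \eqref{eq:old} and arbitrarily close to the sharp rate of the exact scheme. The Hellinger bound gives the TV generation guarantee under the weak condition (Corollary \ref{cor:gen}). Our theorem is narrower than that of \cite{CLTX} in the objectives it covers, and its constant is larger for small $\gamma$; see Remark \ref{rk:compare}.

The proof cannot treat the iterates as small perturbations of exact steps. Under the weak condition $G(p_n)$ may be infinite, and $p_{n+1}$ may be arbitrarily far in $\W$ from the minimizer of \eqref{eq:F}. We follow instead a Moreau envelope of $G$ at a scale much smaller than $\gamma$. The key step is an approximate convexity inequality for this envelope in which a Lipschitz vector field plays the role of the gradient (Proposition \ref{prop:mono}).

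\subsection{Related works}

\paragraph{Exact proximal steps.}
Under a log-Sobolev inequality with constant $\lambda$, an exact JKO step contracts the KL divergence by the sharp factor $(1+\gamma\lambda)^{-2}$. This is due to Zhu and Chen \cite{ZC}, and a dual proof is given in \cite{DL}. Cherf et al.\ \cite{Cherf} recently proved that the proximal map is $(1+\gamma\lambda)^{-1}$-Lipschitz under $\lambda$-convexity along generalized geodesics.

\paragraph{Inexact proximal steps.}
We know of three ways in which the error of a step has been measured: the $L^2$ norm of the first-order residual \cite{CLTX,ZC}, the gap to the minimum of \eqref{eq:F} \cite{DNV}, and the $\W$-distance to the minimizer \cite{DNV}. For strongly log-concave $q$, each of them keeps $p_{n+1}$ close in $\W$ to the exact step, so that a $\W$ rate can now be deduced from \cite{Cherf}. Our condition includes the first two and implies none of the three. The third gives no control in TV.

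\paragraph{Origin of the tools.}
Testing a score identity against vector fields is the idea of Stein's method; see \cite{GM,LNP} for bounds on the distance from a single measure to its target. Our convexity inequality applies Fathi's symmetrized Talagrand inequality \cite{Fathi} conditionally on a noisy observation. Such conditioning is familiar from stochastic localization \cite{Eldan} and the proximal sampler \cite{CCSW}. We also use the heat-flow transport of Kim and Milman \cite{KM}, the inf-convolution duality of Bobkov and G\"otze \cite{BG}, and the convex envelope method of Alvarez, Lasry and Lions \cite{ALL}. The passage from the forward to the reverse process by data processing is taken from \cite{CLTX}.

\subsection{Notations}

Let $\calP_2$ be the set of probability measures on $\R^d$ with finite second moment, and $\calP_2^r$ the subset of those with a density. We identify a measure with its density, and write $\bar\rho$ for the mean of $\rho$. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix. We put $\|v\|_\rho^2=\int|v|^2d\rho$, and $\|X\|^2=\E|X|^2$ for a random vector. A scalar in a matrix inequality stands for that multiple of the identity $\Id$. The class $\calV$ consists of the smooth maps $v:\R^d\to\R^d$ with finite Lipschitz constant $\Lip(v)$. Finally $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\TV(p,q)=\frac12\int|p-q|\le\Hel(p,q)$.

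\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal transport and functional inequalities}

We will use the following known results.

\begin{theorem}[Brenier, McCann; see \cite{AGS,McCann}]\label{thm:brenier}
For $\mu\in\calP_2^r$ and $\nu\in\calP_2$, the optimal coupling is unique and is induced by the gradient of a convex function $e$. If $\nu\in\calP_2^r$, then $\mu=\nu(\nabla e)\det\nabla^2e$ holds $\mu$-a.e., where $\nabla^2e$ is the Alexandrov Hessian.
\end{theorem}

\begin{theorem}\label{thm:known}
Let $\pi=e^{-U}$ be a probability density with $U\in C^2(\R^d)$ and $\nabla^2U\ge\alpha>0$.
\begin{itemize}
\item[(i)] (Poincar\'e, Talagrand and log-Sobolev inequalities \cite{BGL}.) We have $\mathrm{Cov}(\pi)\le1/\alpha$ and
$\frac\alpha2\W^2(\rho,\pi)\le\KL(\rho\|\pi)\le\frac1{2\alpha}\|\nabla\log(\rho/\pi)\|_\rho^2$.
\item[(ii)] (Caffarelli \cite{Caf,CP}.) If $\pi'=e^{-U'}$ is a probability density with $\nabla^2U'\le\alpha'$, the optimal map from $\pi'$ to $\pi$ is $\sqrt{\alpha'/\alpha}$-Lipschitz.
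\item[(iii)] (Fathi \cite[Theorem 1.1]{Fathi}.) If $\pi=\calN(0,\Id/\alpha)$ and $A,B\in\calP_2$ with $\bar A=0$, then $\frac\alpha2\W^2(A,B)\le\KL(A\|\pi)+\KL(B\|\pi)$.
\end{itemize}
\end{theorem}

\subsection{Moreau envelope of the KL divergence}

The following condition is in force throughout. The standard Gaussian has $\lambda=L=1$.

\begin{assumption}[Target]\label{as:V}
$q=e^{-V}$ is a probability density, $V\in C^2(\R^d)$, and $0<\lambda\le\nabla^2V\le L$.
\end{assumption}

For $\tau>0$ and $\nu\in\calP_2$, define
\begin{equation}\label{eq:moreau}
G_\tau(\nu)=\min_{\rho\in\calP_2}\Big\{G(\rho)+\frac{\W^2(\rho,\nu)}{2\tau}\Big\},\qquad
Q_\tau f(y)=\inf_{y'}\Big\{f(y')+\frac{|y-y'|^2}{2\tau}\Big\}.
\end{equation}
We denote the minimizer by $\Prox_\tau\nu$ and put $I_\tau(\nu)=\W^2(\Prox_\tau\nu,\nu)/\tau^2$. A superscript $\Omega$ on $G_\tau$, $\Prox_\tau$ or $Q_\tau$ means that $\rho$ and $y'$ are confined to $\Omega$.

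The Gibbs variational principle states that $\int f\,d\rho\le\KL(\rho\|\pi)$ when $\int e^fd\pi=1$. Applying it along an optimal coupling of $\rho$ and $\nu$ gives, for such $f$,
\begin{equation}\label{eq:dual}
\int Q_\tau f\,d\nu\le\KL(\rho\|\pi)+\frac{\W^2(\rho,\nu)}{2\tau}.
\end{equation}
The same holds for $Q^\Omega_\tau$ if $\int_\Omega e^fd\pi=1$ and $\rho(\Omega)=1$. The next lemma is the standard optimality condition for \eqref{eq:moreau}. Appendix \ref{app:A} contains a proof.

\begin{lemma}[Exact proximal step]\label{lem:prox}
Let $\Omega$ be $\R^d$ or an open ball, and $\nu\in\calP_2$. Then $\rho=\Prox^\Omega_\tau\nu$ has the form $e^gq1_\Omega$, where $\psi=|\cdot|^2/2+\tau g$ is finite and convex on $\Omega$ and $\nabla\psi$ is the optimal map from $\rho$ to $\nu$. For $\rho$-a.e.\ $y'$, the infimum defining $Q_\tau^\Omega g(\nabla\psi(y'))$ is attained at $y'$. In particular, for $\Omega=\R^d$,
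\[
G_\tau(\nu)=\int Q_\tau g\,d\nu,\qquad I_\tau(\nu)=\|\nabla g\|_\rho^2 .
\]
\end{lemma}

\section{Setup and the weak learning assumption}\label{sec:setup}

\subsection{Forward and reverse processes}

The model consists of Borel bijections $T_1,\dots,T_N$ of $\R^d$ which, together with their inverses, preserve Lebesgue null sets. Starting from the data density $p_0=p\in\calP_2^r$, the forward process is $p_{n+1}=(T_{n+1})_\#p_n$. The reverse process sends a sample of $q$ through the inverse maps, and its output has density
\[
q_0=(T_1^{-1}\circ\dots\circ T_N^{-1})_\#q .
\]

\subsection{Weak first-order condition}

Let $(X,Y)$ be a coupling of $p_n$ and $p_{n+1}$. The two natural choices are the optimal coupling and the learned one, $Y=T_{n+1}(X)$. The training loss is $G(\law\,Y)+\|X-Y\|^2/(2\gamma)$. If $Y$ is replaced by $Y+v(Y)$, the loss changes to first order by
\begin{equation}\label{eq:D}
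D(v)=S_{p_{n+1}}(v)-\frac1\gamma\E[(X-Y)\cdot v(Y)],\qquad
S_\nu(v):=\int(\nabla V\cdot v-\nabla\cdot v)\,d\nu .
\end{equation}
This expression contains no derivative of $p_{n+1}$, and it is defined even if the loss is infinite.

\begin{assumption}[Weak residual]\label{as:weak}
All $p_n$ belong to $\calP_2^r$. There is $\eps\ge0$ such that, for each $n$, some coupling $(X,Y)$ of $p_n$ and $p_{n+1}$ satisfies
\begin{align}
|D(v)|&\le\eps\big(\sqrt\lambda\,\|v\|_{p_{n+1}}+\|\nabla v\|_{p_{n+1}}\big)+\eps^2\Lip(v)\quad\text{for all }v\in\calV,\label{eq:weak}\\
\|X-Y\|&\le\W(p_n,p_{n+1})+\sqrt\gamma\,\eps .\label{eq:slack}
\end{align}
\end{assumption}

Condition \eqref{eq:slack} is automatic for the optimal coupling. By mollification, \eqref{eq:weak} extends to all Lipschitz $v$. Condition \eqref{eq:strong} corresponds to keeping only the first of the three terms on the right of \eqref{eq:weak}. We recall that $\xi$ is a strong subgradient of $F$ at $\nu$ if $F(\nu)<\infty$ and $F((\Id+v)_\#\nu)\ge F(\nu)+\int\xi\cdot v\,d\nu+o(\|v\|_\nu)$.

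We call a \emph{block} any map $\Id+v$ with $v\in\calV$ and $\Lip(v)\le\frac12$. Every block is a smooth diffeomorphism. We say that $p_{n+1}$ is \emph{$\delta$-locally optimal} if $F_{n+1}(p_{n+1})$ is finite and pushing $p_{n+1}$ forward by a block never lowers $F_{n+1}$ by more than $\delta$. The next two propositions are proved in Appendix \ref{app:A}.

\begin{proposition}[Sufficient conditions]\label{prop:suff}
The optimal coupling satisfies \eqref{eq:weak}
\begin{itemize}
\item[(i)] with $\eps=\eps_0/\sqrt\lambda$, if \eqref{eq:strong} holds;
\item[(ii)] with $\eps^2=4\delta(L+1/\gamma)/\lambda$, if $p_{n+1}$ is $\delta$-locally optimal. This includes the case $F_{n+1}(p_{n+1})\le\min F_{n+1}+\delta$.
\end{itemize}
\end{proposition}

\begin{proposition}[The assumption is attainable and strictly weaker]\label{prop:strict}
\leavevmode
\begin{itemize}
\item[(i)] Let $G(p_0)<\infty$ and $\delta>0$. Build each $T_{n+1}$ from the identity by appending any block that lowers $F_{n+1}$ by more than $\delta$, for as long as one exists. Then every $p_{n+1}$ is $\delta$-locally optimal, and at most $G(p_0)/\delta$ blocks are used in total.
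\item[(ii)] If $T_1$ is a $C^2$ diffeomorphism and $p_0\notin W^{1,1}_{\rm loc}(\R^d)$, then \eqref{eq:strong} fails in the first step for every $\eps_0$. An example is the uniform density on a cube.
\item[(iii)] Let $q=\calN(0,1)$, $\gamma=1$ and $0<\eps<1$. Among pairs $(p_0,p_1)$ satisfying \eqref{eq:weak} and \eqref{eq:slack}, the distance $\W(p_1,\Prox_\gamma p_0)$ is unbounded.
\end{itemize}
\end{proposition}

\section{Convergence of the forward process}\label{sec:forward}

The change of variables $y\mapsto\sqrt\lambda\,y$ turns $(\lambda,L,\gamma)$ into $(1,L/\lambda,\gamma\lambda)$. It multiplies $\W^2$ by $\lambda$ and leaves $\eps$ and $\Hel$ unchanged. We therefore state the auxiliary results for $\lambda=1$. The letter $C$ denotes absolute constants and $C_\theta$ constants that depend only on $\theta$; both may change from line to line. The proofs are in Appendix \ref{app:B}.

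\subsection{Two estimates on the Moreau envelope}

If $|S_\nu(v)|\le\ell\|v\|_\nu$ for all $v$, then $\nu$ has relative Fisher information at most $\ell^2$. The first estimate shows what remains of this fact under a weak error.

\begin{lemma}[Slope of the envelope]\label{lem:slope}
Let $\lambda=1$, $2L\tau\le1$, $\ell\ge0$ and $\nu\in\calP_2^r$. Suppose that
$|S_\nu(v)|\le(\ell+\eps)\|v\|_\nu+\eps\|\nabla v\|_\nu+\eps^2\Lip(v)$ for all $v\in\calV$. Then
\[
I_\tau(\nu)\le8\ell^2+24\eps^2/\tau,\qquad
\Hel^2(\nu,q)\le8\big(G_\tau(\nu)+\tau\ell^2+6\eps^2\big).
\]
\end{lemma}

For regular $\nu$ and an optimal coupling $(X,Y)$ of $\mu$ and $\nu$, displacement convexity gives
\[
G(\mu)\ge G(\nu)+\E[(X-Y)\cdot v(Y)]+\tfrac12\|X-Y\|^2,\qquad v=\nabla\log(\nu/q).
\]
Moreover $S_\nu(v)=\|v\|_\nu^2\ge2G(\nu)$. This field cannot be used in \eqref{eq:weak}, since nothing controls its derivative. The second estimate provides a Lipschitz substitute.

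\begin{proposition}[Approximate convexity with a Lipschitz gradient]\label{prop:mono}
There is an absolute constant $c_0>0$ with the following property. Let $\lambda=1$, $0<\eta\le c\le c_0$, $t=\eta/L$ and $\tau=ct^2$. Let $\nu\in\calP_2^r$ and $\beta=\sqrt{\eta I_\tau(\nu)}$. Then there are $v\in\calV$ and $m\ge0$ such that
\begin{itemize}
\item[(i)] $\|v\|_\nu\le m$, $\|\nabla v\|_\nu\le m/\sqrt t$ and $\Lip(v)\le1/\tau$;
\item[(ii)] $S_\nu(v)\ge m^2-C\beta m$ and $\sqrt{2G_\tau(\nu)}\le m+C\beta$;
\item[(iii)] for every $\mu\in\calP_2$ and every coupling $(X,Y)$ of $\mu$ and $\nu$, with $w=\|X-Y\|$ and $s=w-\W(\mu,\nu)$,
\[
G_\tau(\mu)\ge G_\tau(\nu)+\E[(X-Y)\cdot v(Y)]+\big(\tfrac12-Cc\big)w^2-Cw\big(\beta+s/t\big)-C\beta^2 .
\]
\end{itemize}
\end{proposition}

\subsection{One-step inequality and exponential convergence}

We insert the field of Proposition \ref{prop:mono} in \eqref{eq:weak} and bound $\beta$ by Lemma \ref{lem:slope}. The result takes the place of the evolution variational inequality used in \cite{CLTX}.

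\begin{lemma}[One step]\label{lem:step}
Let $\lambda=1$, $\theta\in[\frac12,1)$ and $h=\min\{1,\gamma\}$. There is $c\in(0,c_0]$, depending only on $\theta$, such that for $\tau=c^3h^4/L^2$ and any coupling as in Assumption \ref{as:weak},
\[
(1+\theta\gamma)^2G_\tau(p_{n+1})+c\|X-Y\|^2\le G_\tau(p_n)+C_\theta(\gamma+\gamma^2)\frac{\eps^2}\tau .
\]
\end{lemma}

\begin{theorem}[Convergence under a weak first-order condition]\label{thm:main}
Suppose that Assumptions \ref{as:V} and \ref{as:weak} hold with any step size $\gamma>0$, and let $\theta\in[\frac12,1)$. Then for all $n\ge1$,
\begin{equation}\label{eq:main}
\lambda\W^2(p_n,q)+\Hel^2(p_n,q)\le C_*\left[(1+\theta\gamma\lambda)^{-2n}\lambda\W^2(p_0,q)+\eps^2\right],
\qquad C_*=\frac{C_\theta\,(L/\lambda)^2}{\min\{1,\gamma\lambda\}^4}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison to \cite{CLTX}]\label{rk:compare}
Theorem \ref{thm:main} weakens the learning assumption of \cite[Theorem 4.3]{CLTX} and improves its exponential rate. On the other hand, \cite{CLTX} allows objectives other than KL and needs no upper bound on $\nabla^2V$, and the constants in \eqref{eq:old} stay bounded as $\gamma\to0$. We do not obtain these features under the weak condition. The KL conclusion of \cite{CLTX} is false under the weak condition, as part (ii) of the next proposition shows.
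\end{remark}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $q=\calN(0,1)$ and $\gamma>0$.
\begin{itemize}
\item[(i)] For any constant $C_*$, \eqref{eq:main} fails if $\theta>1$, or if $\eps^2$ is replaced by $o(\eps^2)$.
\item[(ii)] For each $\eps\in(0,1)$, Assumption \ref{as:weak} can hold with $\KL(p_n\|q)=\infty$ for all $n$.
\item[(iii)] Smoother test fields do not suffice. For each $\alpha\in(0,1]$ there are constant sequences $p_n\equiv p$ for which $\sup\{|D(v)|:\|v\|_{C^{1,\alpha}([-1,1])}\le1\}$ is arbitrarily small, while $\TV(p,q)\ge1/10$.
\end{itemize}
\end{proposition}

\section{Generation guarantee of the reverse process}\label{sec:reverse}

Unlike $\W$, the Hellinger distance is invariant under invertible maps. This transfers \eqref{eq:main} to the generated density. The proof is in Appendix \ref{app:C}.

\begin{corollary}[TV guarantee]\label{cor:gen}
Suppose that Assumptions \ref{as:V} and \ref{as:weak} hold with $\eps>0$, that $\theta\in[\frac12,1)$, and that
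\[
N\ge\max\left\{1,\ \frac{\log(\sqrt\lambda\,\W(p,q)/\eps)}{\log(1+\theta\gamma\lambda)}\right\}.
\]
Then $\TV(p,q_0)\le\Hel(p,q_0)\le\sqrt{2C_*}\,\eps$. In particular, if each step is $\delta$-locally optimal, then $O(\log(1/\delta))$ steps give $\TV(p,q_0)=O(\sqrt\delta)$.
\end{corollary}

The bound concerns the data density itself. No initial smoothing is needed when $p$ is discontinuous.

\begin{remark}[Inversion error]
The $\W$ estimate between the exact and the computed reverse processes in \cite[Proposition 5.4]{CLTX} is proved without using \eqref{eq:strong}. Under its other hypotheses, it can therefore be combined with Corollary \ref{cor:gen}.
\end{remark}

\section{Discussion}

Three questions remain. The factor $(L/\lambda)^2\min\{1,\gamma\lambda\}^{-4}$ comes from the scale $\tau$ of the envelope, and we do not know how much of it is necessary. Our proof uses the chain rule for relative entropy, so other objectives would need a different form of Proposition \ref{prop:mono}. Finally, Proposition \ref{prop:strict}(i) concerns the population loss and assumes that an improving block can be found whenever one exists. We have not analyzed the statistical or computational cost of finding it.

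\begin{thebibliography}{99}\small
\bibitem{ALL} O.~Alvarez, J.-M.~Lasry and P.-L.~Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76, 1997.
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BG} S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{Caf} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
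\bibitem{CLTX} X.~Cheng, J.~Lu, Y.~Tan and Y.~Xie. Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. arXiv:2310.17582.
\bibitem{Cherf} S.~Cherf, F.~Coudreuse, S.~Farinelli, S.~Di Marino, E.~Naldi and F.~Santambrogio. Contractivity of Wasserstein proximal operators under convexity along generalized geodesics. arXiv:2612.21134.
\bibitem{CP} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361, 2023.
\bibitem{DNV} S.~Di Marino, E.~Naldi and S.~Villa. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517.
\bibitem{DL} A.~Dugar and J.~Liang. Dual convergence analysis of Wasserstein variational schemes via hypercontractivity. arXiv:2612.17706.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
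\bibitem{Fathi} M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electron. Commun. Probab.} 23, 2018. arXiv:1806.06389.
\bibitem{GM} J.~Gorham and L.~Mackey. Measuring sample quality with Stein's method. \emph{NeurIPS}, 2015.
\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
\bibitem{KM} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.
\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{McCann} R.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{Verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56, 2010.
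\bibitem{XCX} C.~Xu, X.~Cheng and Y.~Xie. Normalizing flow neural networks by JKO scheme. arXiv:2212.14424.
\bibitem{ZC} S.~Zhu and X.~Chen. Convergence analysis of the Wasserstein proximal algorithm beyond geodesic convexity. arXiv:2501.14993.
\end{thebibliography}

\appendix

\section{Proofs in Sections \ref{sec:prelim} and \ref{sec:setup}}\label{app:A}

We start with an expansion of the loss. If a matrix $H$ has operator norm at most $\frac12$, then $|\tr H^k|\le2^{2-k}|H|^2$ for $k\ge2$, and hence $|\log\det(\Id+H)-\tr H|\le|H|^2$. Let $\nu=p_{n+1}$ satisfy $G(\nu)<\infty$, and define $D$ by the optimal coupling $(X,Y)$. A block $\Id+v$ changes $G$ by
\[
\E\big[V(Y+v(Y))-V(Y)-\log\det(\Id+\nabla v(Y))\big].
\]
Bounding the new transport cost by that of the coupling $(X,Y+v(Y))$, we get
\begin{equation}\label{eq:taylor}
F_{n+1}((\Id+v)_\#\nu)-F_{n+1}(\nu)\le D(v)+R(v),\qquad R(v):=\tfrac12(L+1/\gamma)\|v\|_\nu^2+\|\nabla v\|_\nu^2 .
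\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
A minimizer $\rho$ on $\overline\Omega$ exists by tightness and lower semicontinuity. It has a density, and it is unique because the objective is strictly convex under mixing. If $\rho$ vanished on a bounded subset of $\Omega$ of positive measure, then mixing in a fraction $a$ of the uniform law on that set would change the objective by at most $a\log a+O(a)$. This is negative for small $a$, so $\rho>0$ a.e.\ in $\Omega$. The Brenier potential $\psi$ from $\rho$ to $\nu$ is therefore finite and locally Lipschitz on $\Omega$.

Put $g=(\psi-|\cdot|^2/2)/\tau$. Apply \eqref{eq:taylor}, with $(\nu,\rho,\tau)$ in place of $(p_n,p_{n+1},\gamma)$, to small multiples of $v\in C_c^\infty(\Omega;\R^d)$. Minimality gives $D(v)=0$, that is, $\nabla\rho=\rho(\nabla g-\nabla V)$ in distributions on $\Omega$. So $\rho e^{V-g}$ is constant, and we make the constant $1$ by adding a constant to $\psi$.

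Finally, $g(y')+|y-y'|^2/(2\tau)=(\psi(y')-y\cdot y'+|y|^2/2)/\tau$ is convex in $y'$ and is minimal where $\nabla\psi(y')=y$. The two identities follow by integrating against $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(i) Compare \eqref{eq:taylor} for $av$ with the definition of a strong subgradient, and let $a\to0$ from both sides. This gives
\begin{equation}\label{eq:Dxi}
D(v)=\int\xi_{n+1}\cdot v\,dp_{n+1},\qquad v\in\calV ,
\end{equation}
and the claim follows by Cauchy--Schwarz.

(ii) By \eqref{eq:taylor} for $\pm av$, we have $|D(v)|\le\delta/a+aR(v)$ whenever $a>0$ and $a\Lip(v)\le\frac12$. Optimizing in $a$ gives $|D(v)|\le2\sqrt{\delta R(v)}+2\delta\Lip(v)$. Now use $R(v)\le M(\lambda\|v\|_\nu^2+\|\nabla v\|_\nu^2)$, where $M=(L+1/\gamma)/\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strict}]
(i) After $k$ blocks in step $n+1$, the current density $\rho$ satisfies $0\le G(\rho)\le F_{n+1}(\rho)\le G(p_n)-k\delta$. So each step terminates, and the bound on the total follows by telescoping.

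(ii) Under \eqref{eq:strong}, identity \eqref{eq:Dxi} shows that the distributional gradient of $p_1$ is locally integrable. Then $p_0=(p_1\circ T_1)|\det\nabla T_1|$ also belongs to $W^{1,1}_{\rm loc}$.

(iii) Let $A$ be large and let $U$ be uniform on $[-1,1]$. With probability $1-\eps^2/2$ take $X=Y\sim q$. Otherwise take $Y=A+U/A$ and $X=2Y+AU/2$. Let $p_0$ and $p_1$ be the laws of $X$ and $Y$. The first branch contributes nothing to $D$. Integration by parts on the second gives
\[
D(v)=-\tfrac{\eps^2}2\,\E\big[\big(1+\tfrac14(1-U^2)\big)v'(A+U/A)\big],
\]
so \eqref{eq:weak} holds. If we truncate the first branch from above at $A/2$, the coupling becomes monotone, hence optimal. The truncation moves $X$ and $Y$ by $o(1)$ in $L^2$ as $A\to\infty$, so \eqref{eq:slack} holds for large $A$.

Let $Y^*\sim\Prox_1p_0$ be optimally coupled with $X$. Up to an additive constant, its loss is $\|Y^*-X/2\|^2$ minus the differential entropy of $Y^*$. That entropy exceeds the entropy of $q$ by at most $\log\|Y^*\|$. Comparing with $X/2$ plus an independent standard Gaussian, we get $\|Y^*-X/2\|^2\le1+\log\|Y^*\|$, so $\|Y^*-X/2\|^2=O(\log A)$. On the other hand, $\E(X/2-A)_+\ge\eps^2A/32$ and $\E(Y-A)_+=o(1)$. Since $(\cdot-A)_+$ is $1$-Lipschitz, $\W(p_1,\Prox_1p_0)\to\infty$.
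\end{proof}

\section{Proofs and lemmas in Section \ref{sec:forward}}\label{app:B}

Throughout this appendix $\lambda=1$, so $L\ge1$.

\subsection{Proof of Lemma \ref{lem:slope}}

The test field is obtained by truncating the Hessian of a Brenier potential.

\begin{lemma}\label{lem:env}
Let $L\tau\le1$, let $\Omega$ be an open ball, and let $f$ be continuous with $\pi=e^fq\in\calP_2$. Write $\Prox^\Omega_\tau\pi=e^gq1_\Omega$ and $u=Q^\Omega_\tau g$. There is a vector field $v$ with $\Lip(v)\le2$ such that, almost everywhere,
\begin{equation}\label{eq:env}
\min\big\{f,\ Q_{\tau/2}f+\tfrac13\big\}-u\le\nabla\cdot v-\nabla V\cdot v-\frac{|v|^2}{2\tau}-\frac{|\nabla v|^2}{12}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma \ref{lem:prox}. The function $e(y)=|y|^2/2-\tau u(y)=\sup_{z\in\Omega}\{y\cdot z-\psi(z)\}$ is convex and Lipschitz. Its gradient is the optimal map from $\pi$ to $e^gq1_\Omega$, and $u(y)=g(\nabla e(y))+|\nabla e(y)-y|^2/(2\tau)$ a.e. Theorem \ref{thm:brenier} therefore gives, a.e.,
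\begin{equation}\label{eq:MA}
\log\det\nabla^2e(y)=f(y)+\Theta(y,\nabla e(y)),\qquad
\Theta(y,z):=V(z)-V(y)+\frac{|z-y|^2}{2\tau}-u(y).
\end{equation}

\emph{Step 1: truncation.}
Let $k=\frac32|\cdot|^2-e$, let $\tilde k$ be its convex envelope, and put $\tilde e=\frac32|\cdot|^2-\tilde k$. Since $k$ is continuous and superlinear, every $y$ is a finite convex combination $y=\sum\omega_iy_i$ with $\omega_i>0$ and $\tilde k(y)=\sum\omega_ik(y_i)$. From $\tilde k(y+x)\le\sum\omega_ik(y_i+x)$ we obtain
\begin{equation}\label{eq:touch}
\tilde e(y+x)-\tilde e(y)\ge E(x):=\sum\omega_i\big(e(y_i+x)-e(y_i)\big),\qquad x\in\R^d .
\end{equation}
As $E$ is convex and $E(0)=0$, the function $\tilde e$ has a supporting plane at every point. Thus $\tilde e$ and $\frac32|\cdot|^2-\tilde e$ are both convex, so $\tilde e\in C^{1,1}$ with $0\le\nabla^2\tilde e\le3$. Set $v=\nabla\tilde e-\Id$. Then $\Lip(v)\le2$.

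Fix a point $y$ where $\nabla\tilde e$ is differentiable, and write $z=\nabla\tilde e(y)$ and $M=\nabla^2\tilde e(y)$. The tangent plane of $\tilde k$ at $y$ lies below $k$ and touches it at every $y_i$. So a paraboloid touches the convex function $e$ from above at $y_i$. Hence $e$ is differentiable there, with
\[
z_i:=\nabla e(y_i)=z+3(y_i-y).
\]
If some $y_i\ne y$, then $\tilde k$ is affine on a segment with $y$ in its interior, and $M$ has the eigenvalue $3$.

\emph{Step 2: the determinant.} We claim that
\begin{equation}\label{eq:det}
\log\det M\ge a:=\sum\omega_i\big(f(y_i)+\Theta(y_i,z_i)\big).
\end{equation}
Recall that $\log\det P=\inf_{A>0}\{\tr(AP)-d-\log\det A\}$ for every matrix $P\ge0$. Fix $A>0$ and $a'<a$, and put $b=d+\log\det A+a'$. The functions $f$ and $\Theta$ are continuous, and $\nabla e(y_i+x)\to z_i$ as $x\to0$ through points of differentiability. So \eqref{eq:MA} gives $\tr(A\nabla^2E)\ge b$ a.e.\ near $0$. This also holds in distributions, because the singular part of the Hessian of a convex function is nonnegative.

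Therefore $E(A^{1/2}x)-b|x|^2/(2d)$ is subharmonic near $0$, and the mean of $E(A^{1/2}x)$ over a small sphere $|x|=r$ is at least $br^2/(2d)$. By \eqref{eq:touch}, this mean is at most $\tr(AM)r^2/(2d)+o(r^2)$. Thus $\tr(AM)\ge b$, which proves \eqref{eq:det}.

\emph{Step 3: the lower-order terms.} Let $\sigma^2=\sum\omega_i|y_i-y|^2$. We use that $0\le\nabla^2V\le1/\tau$ and that $u-|\cdot|^2/(2\tau)$ is concave:
\begin{align*}
\textstyle\sum\omega_iV(z_i)&\ge V(z), & \textstyle\sum\omega_iV(y_i)&\le V(y)+\sigma^2/(2\tau),\\
\textstyle\sum\omega_i|z_i-y_i|^2&=|z-y|^2+4\sigma^2, & \textstyle\sum\omega_iu(y_i)&\le u(y)+\sigma^2/(2\tau).
\end{align*}
Hence $\sum\omega_i\Theta(y_i,z_i)\ge\Theta(y,z)+\sigma^2/\tau$. At the point $y$ we have $\Theta(y,z)\ge\nabla V\cdot v+|v|^2/(2\tau)-u$. We also have $\log\det M\le\nabla\cdot v-|\nabla v|^2/6$, because $\log(1+x)\le x-x^2/6$ for $-1<x\le2$. So \eqref{eq:det} yields
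\[
\nabla\cdot v-\nabla V\cdot v-\frac{|v|^2}{2\tau}-\frac{|\nabla v|^2}6+u\ \ge\ \sum\omega_i\Big(f(y_i)+\frac{|y_i-y|^2}\tau\Big).
\]
If all $y_i$ equal $y$, the right side is $f(y)$. Otherwise it is at least $Q_{\tau/2}f(y)$, and $|\nabla v|^2/12\ge\frac13$ because $\nabla v$ has the eigenvalue $2$. In both cases \eqref{eq:env} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
Since $\nu$ has a density, the hypothesis extends to Lipschitz fields and we may integrate \eqref{eq:env} against $\nu$. For any $\tau\le1/L$, the integral of the right side is at most
\[
(\ell+\eps)\|v\|_\nu-\frac{\|v\|_\nu^2}{2\tau}+\eps\|\nabla v\|_\nu-\frac{\|\nabla v\|_\nu^2}{12}+2\eps^2
\le\frac\tau2(\ell+\eps)^2+5\eps^2\le\tau\ell^2+6\eps^2 .
\]
By \eqref{eq:dual}, $\int u\,d\nu\le G^\Omega_\tau(\nu)$. Conditioning $\Prox_\tau\nu$ on $\Omega$ shows that $G^\Omega_\tau(\nu)\to G_\tau(\nu)$ as $\Omega\uparrow\R^d$. Thus, for every continuous $f$ with $e^fq\in\calP_2$,
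\begin{equation}\label{eq:master}
\int\min\big\{f,\ Q_{\tau/2}f+\tfrac13\big\}\,d\nu\le G_\tau(\nu)+\tau\ell^2+6\eps^2 .
\end{equation}

First use \eqref{eq:master} with $2\tau$ in place of $\tau$ and with $e^fq=\Prox_\tau\nu$. As $f\ge Q_\tau f$, Lemma \ref{lem:prox} gives $G_\tau(\nu)\le G_{2\tau}(\nu)+2\tau\ell^2+6\eps^2$. Taking $\Prox_\tau\nu$ as a competitor gives $G_{2\tau}(\nu)\le G_\tau(\nu)-\tau I_\tau(\nu)/4$. Together these prove the first bound.

Next let $\phi$ be continuous with $|\phi|\le\frac16$, and take $f=\phi-\log\int e^\phi dq$. The minimum in \eqref{eq:master} is then $f$. Since $\log\int e^\phi dq\le\int(\phi+\phi^2)dq$, we get
\[
\int\phi\,(\nu-q)-\int\phi^2q\le G_\tau(\nu)+\tau\ell^2+6\eps^2 .
\]
By approximation this holds for measurable $\phi$ with $|\phi|\le\frac16$. For $\phi=\frac16\frac{\nu-q}{\nu+q}$, the left side is at least $\frac5{36}\int\frac{(\nu-q)^2}{\nu+q}\ge\frac18\Hel^2(\nu,q)$.
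\end{proof}

\subsection{Proof of Proposition \ref{prop:mono}}

We need a version of Fathi's inequality without centering, for a nearly Gaussian reference. The transfer by Caffarelli's theorem follows \cite[Theorem 1.4]{Fathi}.

\begin{lemma}\label{lem:fathi}
Let $\pi=e^{-U}$ be a probability density with $0<\alpha\le\nabla^2U\le\alpha'$, and let $A,B\in\calP_2$. Then
\[
\KL(A\|\pi)+\KL(B\|\pi)\ge\frac\alpha2\W^2(A,B)+\alpha(\bar A-\bar B)\cdot(\bar B-\bar\pi)-(\alpha'-\alpha)\W(A,B)\W(B,\pi).
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the optimal map from $\pi$ to $\calN(0,\Id/\alpha)$, and put $\kappa=\sqrt{\alpha'/\alpha}-1$. Theorem \ref{thm:known}(ii), used in both directions, gives $1\le\nabla\Psi\le1+\kappa$. So $\Psi^{-1}$ is $1$-Lipschitz and $\Psi-\Id$ is $\kappa$-Lipschitz.

Let $a$ and $b$ be the means of $\Psi_\#A$ and $\Psi_\#B$. Centering these two measures lowers their divergences from the Gaussian by $\alpha|a|^2/2$ and $\alpha|b|^2/2$, and their squared distance by $|a-b|^2$. Theorem \ref{thm:known}(iii) and the invariance of KL under $\Psi$ therefore give
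\[
\KL(A\|\pi)+\KL(B\|\pi)\ge\frac\alpha2\W^2(\Psi_\#A,\Psi_\#B)+\alpha\,a\cdot b\ge\frac\alpha2\W^2(A,B)+\alpha(a-b)\cdot b .
\]
The vector $a-b$ is within $\kappa\W(A,B)$ of $\bar A-\bar B$. Since $\int\Psi\,d\pi=0$, the vector $b$ is within $\kappa\W(B,\pi)$ of $\bar B-\bar\pi$. The claim follows, because differences of means are bounded by $\W$ and $\alpha(2\kappa+\kappa^2)=\alpha'-\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
Take $c_0\le\frac14$ and write $I=I_\tau(\nu)$. For $r\in[t,3t]$ we have $2\tau\le r\le1/L$.

Let $Y\sim\nu$, and let $Y'\sim\rho:=\Prox_\tau\nu=e^gq$ be optimally coupled with $Y$. Then $\|Y-Y'\|=\tau\sqrt I$ and $G_\tau(\nu)=G(\rho)+\tau I/2$. Put $Z=Y+\sqrt rZ_0$, where $Z_0$ is a standard Gaussian independent of all other variables. A subscript $r$ on a measure denotes convolution with $\calN(0,r\Id)$. Define
\[
f_r=\log\frac{\nu_r}{q_r},\quad V_r=-\log q_r,\quad K(r)=\KL(\nu_r\|q_r),\quad J(r)=\|\nabla f_r\|_{\nu_r}^2 .
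\]
The relative de Bruijn identity states that $K'=-J/2$ \cite{Verdu,CCSW}.

Let $q^z(y)\propto q(y)e^{-|y-z|^2/(2r)}$, and define $\nu^z$ and $\rho^z$ in the same way, so that $\nu^Z=\law(Y|Z)$. The Hessian of $-\log q^z$ lies between $\alpha=1+1/r$ and $\alpha'=L+1/r$. Differentiation under the integral and the bound $\mathrm{Cov}(q^z)\le1/\alpha$ give
\begin{equation}\label{eq:tweedie}
\nabla f_r(z)=\frac{\overline{\nu^z}-\overline{q^z}}r,\quad\nabla^2f_r\ge-\frac1r,\quad
\nabla V_r(z)=\int\nabla V\,dq^z,\quad\frac1{1+r}\le\nabla^2V_r\le\frac1r .
\end{equation}

\emph{Step 1: conditional entropies.}
Let $X'$ be any random vector such that $Z_0$ is independent of $(X',Y)$. Consider the divergence of $\law(X',Z)$ from the density proportional to $q(x)e^{-|z-x|^2/(2r)}$. Expand it by the chain rule in both orders, and bound the divergence of $\law(Z|X')$ from $\calN(X',r\Id)$ by convexity. This gives
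\begin{equation}\label{eq:chain}
K(r)+\E\,\KL\big(\law(X'|Z)\,\|\,q^Z\big)\le G(\law\,X')+\frac{\|X'-Y\|^2}{2r}.
\end{equation}

Now let $Z'=Y'+\sqrt rZ_0$ and $\phi=\log(\rho_r/q_r)$. Since $\rho^z/q^z\propto e^g$, the log-Sobolev inequality and Lemma \ref{lem:prox} give $\E\,\KL(\rho^{Z'}\|q^{Z'})\le rI/2$. By the chain rule, $\E\phi(Z')\ge G(\rho)-rI/2$. By Talagrand's inequality and \eqref{eq:tweedie} for $\rho$, we have $\|\nabla\phi(Z')\|^2\le I$ and $\nabla^2\phi\ge-1/r$. The Gibbs principle then gives
\[
K(r)\ge\E\phi(Z)\ge\E\phi(Z')-\tau I-\frac{\tau^2I}{2r},
\]
and hence
\begin{equation}\label{eq:KG}
K(r)\ge G_\tau(\nu)-3rI .
\end{equation}
Put $B_Z=\law(Y'|Z)$. We use \eqref{eq:chain} with $X'=Y'$ and \eqref{eq:KG}, then Talagrand's inequality, the triangle inequality and \eqref{eq:tweedie}. This yields, in turn,
\begin{equation}\label{eq:post}
\E\,\KL(B_Z\|q^Z)\le3rI,\quad\E\W^2(B_Z,q^Z)\le6r^2I,\quad\E\W^2(\nu^Z,q^Z)\le16r^2I,\quad J(r)\le16I .
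\end{equation}

\emph{Step 2: a Lipschitz approximation of $\nabla f_r$.}
Let $r\in[t,2t]$. Since $\nabla^2f_r\ge-1/(2\tau)$, the infimum defining $Q_\tau f_r(z)$ is attained at a unique point $z'$, which depends smoothly on $z$. Put $b(z)=(z-z')/\tau=\nabla f_r(z')$. Then $\nabla b=H(\Id+\tau H)^{-1}$ with $H=\nabla^2f_r(z')$, so $\Lip(b)\le1/\tau$. The bound $\nabla^2f_r\ge-1/r$ also gives $|b|\le2|\nabla f_r|$ and
\[
Q_\tau f_r\ge f_r-\tau\nabla f_r\cdot b+\frac\tau2\Big(1-\frac\tau r\Big)|b|^2 .
\]
Rearranging and integrating, we get
\begin{equation}\label{eq:bapprox}
\|\nabla f_r-b\|_{\nu_r}^2\le\Big(1+\frac{4\tau}r\Big)J(r)-\frac2\tau\Big(K(r)-\int Q_\tau f_r\,d\nu_r\Big).
\end{equation}

We bound the last integral by \eqref{eq:dual}, with a competitor built from the heat flow. For $0\le\sigma\le2\tau$, let $\Phi_\sigma$ be the flow of the field $\frac12\nabla V_{r+\sigma}$. It pushes $q_r$ to $q_{r+\sigma}$, and $\Phi_\sigma^{-1}$ is $1$-Lipschitz because $V_{r+\sigma}$ is convex. Let $\zeta_\sigma$ follow the field $-\frac12\nabla\log\nu_{r+\sigma}$ from $\zeta_0\sim\nu_r$. This field is smooth and bounded in $L^2(\nu_{r+\sigma})$, so the trajectories exist almost surely and $\zeta_\sigma\sim\nu_{r+\sigma}$ \cite[Proposition 8.1.8]{AGS}. We have
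\[
\frac d{d\sigma}\Phi_\sigma^{-1}(\zeta_\sigma)=-\frac12\nabla\Phi_\sigma^{-1}(\zeta_\sigma)\,\nabla f_{r+\sigma}(\zeta_\sigma).
\]
Put $\Delta=K(r)-K(r+2\tau)=\frac12\int_r^{r+2\tau}J$. The law $\tilde\nu$ of $\Phi_{2\tau}^{-1}(\zeta_{2\tau})$ then satisfies
\[
\KL(\tilde\nu\|q_r)=K(r)-\Delta,\qquad\W^2(\tilde\nu,\nu_r)\le\frac\tau2\int_r^{r+2\tau}J=\tau\Delta .
\]
So \eqref{eq:dual} gives $\int Q_\tau f_r\,d\nu_r\le K(r)-\Delta/2$, and \eqref{eq:bapprox} becomes
\[
\|\nabla f_r-b\|_{\nu_r}^2\le\frac1{2\tau}\int_0^{2\tau}\big(J(r)-J(r+\sigma)\big)d\sigma+\frac{64\tau}tI .
\]
Since $\int_t^{2t}(J(r)-J(r+\sigma))dr\le\int_t^{t+\sigma}J\le16\sigma I$, the average of the right side over $r\in[t,2t]$ is at most $80\tau I/t\le80\beta^2$. From now on we fix $r\in[t,2t]$ such that
\begin{equation}\label{eq:goodr}
\|\nabla f_r-b\|_{\nu_r}\le9\beta .
\end{equation}

\emph{Step 3: proof of (i) and (ii).}
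Define $v(y)=\E\,b(y+\sqrt rZ_0)$ and $m=\|b\|_{\nu_r}$. Then $v\in\calV$, $\Lip(v)\le1/\tau$ and $\|v\|_\nu\le m$. Since $\nabla v(y)=\E[b(y+\sqrt rZ_0)Z_0^T]/\sqrt r$, Bessel's inequality gives $\|\nabla v\|_\nu\le m/\sqrt r$. This proves (i).

Integration by parts under $\nu_r$ gives
\[
S_\nu(v)=\E[\nabla f_r(Z)\cdot b(Z)]+\E\big[(\nabla V(Y)-\nabla V_r(Z))\cdot b(Z)\big].
\]
The first term is at least $m^2-9\beta m$. By \eqref{eq:tweedie}, $|\E[\nabla V(Y)|Z]-\nabla V_r(Z)|\le L\W(\nu^Z,q^Z)$. By \eqref{eq:post}, the second term is then at least $-4Lr\sqrt I\,m\ge-8\beta m$. Finally, \eqref{eq:KG} and the log-Sobolev inequality for $q_r$ give
\[
2G_\tau(\nu)\le(1+r)J(r)+6rI\le(m+9\beta)^2+44\beta^2 .
\]
This proves (ii).

\emph{Step 4: proof of (iii).}
Glue to $(X,Y,Y')$ a vector $X'\sim\Prox_\tau\mu$ that is optimally coupled with $X$. Put $a=\|X-X'\|$ and $a'=\tau\sqrt I$, so that $G_\tau(\mu)=G(\law\,X')+a^2/(2\tau)$. We apply Lemma \ref{lem:fathi} to $A_Z=\law(X'|Z)$, $B_Z$ and $q^Z$, and take expectations.

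By \eqref{eq:chain}, \eqref{eq:KG} and \eqref{eq:post}, the left side is at most
\[
G(\law\,X')+\frac{(w+a)^2}{2r}-G_\tau(\nu)+6rI .
\]
There are three terms on the right. For the first, the joint convexity of $\W^2$ and the triangle inequality give
\[
\E\W^2(A_Z,B_Z)\ge\W^2(\law\,X',\law\,Y')\ge(w-s-a-a')_+^2\ge w^2-2w(s+a+a').
\]
For the second, $\bar A_Z-\bar B_Z$ is within $a+a'$ of $\E[X-Y|Z]$ in $L^2$. Also $\bar B_Z-\overline{q^Z}$ is within $a'$ of $r\nabla f_r(Z)$ and has norm at most $3r\sqrt I$. As $\alpha r=1+r\le2$,
\[
\alpha\,\E\big[(\bar A_Z-\bar B_Z)\cdot(\bar B_Z-\overline{q^Z})\big]\ge\E[(X-Y)\cdot\nabla f_r(Z)]-4rw\sqrt I-\alpha wa'-6(a+a')\sqrt I .
\]
By \eqref{eq:goodr} and the independence of $Z_0$, the expectation on the right is at least $\E[(X-Y)\cdot v(Y)]-9w\beta$. The third term is at least $-3Lr\sqrt I\,(w+a+a')$ by Cauchy--Schwarz.

The terms of order $w^2/r$ on the two sides cancel, since $\alpha w^2/2-w^2/(2r)=w^2/2$. For the remaining errors we use
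\[
a'/t\le\beta,\qquad Lr\sqrt I\le2\beta,\qquad a'\sqrt I\le tI\le\beta^2,\qquad a\sqrt I\le a^2/t+\beta^2 .
\]
We arrive at
\[
G(\law\,X')\ge G_\tau(\nu)+\E[(X-Y)\cdot v(Y)]+\frac{w^2}2-C_1\Big(\frac{w(s+a)}t+w\beta+\frac{a^2}t+\beta^2\Big)
\]
with an absolute constant $C_1$. Add $a^2/(2\tau)=a^2/(2ct^2)$ to both sides. If $c_0\le1/(4C_1)$, then $C_1a^2/t\le a^2/(4ct^2)$. Moreover $C_1wa/t\le a^2/(4ct^2)+C_1^2cw^2$. This proves (iii).
\end{proof}

\subsection{Proofs of the convergence and sharpness results}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $c\le c_0$, to be chosen at the end. The constants $C$ do not depend on it. Put $\eta=ch^2$, $t=\eta/L$ and $\tau=ct^2$. Apply Proposition \ref{prop:mono} with $\mu=p_n$ and $\nu=p_{n+1}$, and write
\[
\hat\eps=\eps/\sqrt\tau,\qquad\Lambda=w^2+\gamma\hat\eps^2,\qquad P=\E[(X-Y)\cdot v(Y)] .
\]
By \eqref{eq:weak}, Lemma \ref{lem:slope} applies with $\ell=w/\gamma$, so
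\begin{equation}\label{eq:beta}
\beta^2\le ch^2\big(8w^2/\gamma^2+24\hat\eps^2\big).
\end{equation}
We have $\max\{1,\gamma\}h^2=\min\{\gamma,\gamma^2\}$, and $s^2\le\gamma\eps^2$ by \eqref{eq:slack}. It follows that
\begin{equation}\label{eq:small}
\max\big\{\beta^2,\ \gamma\beta^2,\ s^2/t^2,\ \gamma\eps^2/t\big\}\le24c\Lambda .
\end{equation}
Testing \eqref{eq:weak} with $v$ and using Proposition \ref{prop:mono}(i),(ii), we get
\begin{equation}\label{eq:P}
P/\gamma\ge m^2-m\big(C\beta+2\eps/\sqrt t\big)-\hat\eps^2 .
\end{equation}
By \eqref{eq:small} and Young's inequality, \eqref{eq:P} and Proposition \ref{prop:mono}(ii) imply
\[
P\ge(1-\sqrt c)\gamma m^2-C\sqrt c\,\Lambda-\gamma\hat\eps^2,\qquad
2\gamma G_\tau(\nu)\le(1+\sqrt c)\gamma m^2+C\sqrt c\,\Lambda .
\]
The error terms in Proposition \ref{prop:mono}(iii) are also at most $C\sqrt c\,\Lambda$. Hence
\begin{equation}\label{eq:first}
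G_\tau(\mu)\ge\big(1+2(1-2\sqrt c)\gamma\big)G_\tau(\nu)+\big(\tfrac12-C\sqrt c\big)w^2-C\gamma\hat\eps^2 .
\end{equation}

Next, $P\le wm$ and \eqref{eq:P} give $m\le w/\gamma+C\beta+2\eps/\sqrt t+\hat\eps$. With \eqref{eq:beta} and Proposition \ref{prop:mono}(ii), this shows that $\sqrt{2G_\tau(\nu)}\le(1+C\sqrt c)w/\gamma+C\hat\eps$. Squaring, we find
\[
w^2/2\ge(1-C\sqrt c)\gamma^2G_\tau(\nu)-C\gamma^2\hat\eps^2/\sqrt c .
\]
In \eqref{eq:first}, keep $cw^2$ and apply this bound to the rest of the $w^2$ term. For small $c$ the result is
\[
G_\tau(\mu)\ge\big(1+(1-C\sqrt c)(2\gamma+\gamma^2)\big)G_\tau(\nu)+cw^2-C(\gamma+\gamma^2)\hat\eps^2/\sqrt c .
\]
Choose $c$ so small that $1-C\sqrt c\ge\theta$, and use $1+\theta(2\gamma+\gamma^2)\ge(1+\theta\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling we may assume $\lambda=1$. Take $\tau$ from Lemma \ref{lem:step}, and put $E_n=(1+\theta\gamma)^{-2n}\W^2(p_0,q)+\eps^2$. The competitor $q$ gives $G_\tau(p_0)\le\W^2(p_0,q)/(2\tau)$. Since $(1+\theta\gamma)^2-1\ge(\gamma+\gamma^2)/4$, iterating Lemma \ref{lem:step} yields
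\[
G_\tau(p_n)\le C_\theta E_n/\tau,\qquad n\ge0 .
\]
Let $\rho=\Prox_\tau p_n$. Talagrand's inequality and $\tau\le1$ give
\[
\W^2(p_n,q)\le2\W^2(p_n,\rho)+4G(\rho)\le4G_\tau(p_n).
\]
For $n\ge1$, let $w=\|X-Y\|$ for the coupling of $p_{n-1}$ and $p_n$. Lemma \ref{lem:step} gives $w^2\le C_\theta(1+\gamma)^2E_n/\tau$. Since $(1+\gamma)/\gamma\le2/h$ and $\tau\le h^2$, we get $\tau w^2/\gamma^2\le C_\theta E_n/\tau$. Lemma \ref{lem:slope} with $\ell=w/\gamma$ now gives $\Hel^2(p_n,q)\le C_\theta E_n/\tau$. As $1/\tau=c^{-3}L^2h^{-4}$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For constant sequences we use the coupling $X=Y$, so that $D=S_p$. Note that $S_q=0$.

(i) The sequence $p_n=\calN((1+\gamma)^{-n},1)$ has $D=0$ for the optimal couplings, and $\W^2(p_n,q)=(1+\gamma)^{-2n}$. The constant sequence $\calN(\eps,1)$ has $D(v)=\eps\,\E v(Y)$ and $\W^2(p_n,q)=\eps^2$.

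(ii) Let $p_n\equiv p=(1-\eps^2)q+\eps^2\rho$, where $\rho$ is a density on $[-1,1]$ with $\int\rho\log\rho=\infty$. Then $\KL(p\|q)=\infty$. Since $\eps^2\rho\le p$, we have $|D(v)|\le\eps^2(\|v\|_\rho+\|v'\|_\rho)\le\eps(\|v\|_p+\|v'\|_p)$.

(iii) Let $p(y)=q(y)(1+\frac12\sin(ky)1_{[-1,1]}(y))$. Then $D(v)=\frac12\int_{-1}^1(yv-v')q\sin(ky)\,dy$. Over the given class of $v$, the functions $(yv-v')q$ form a relatively compact subset of $C([-1,1])$. So $D(v)\to0$ uniformly as $k\to\infty$, by the Riemann--Lebesgue lemma. Meanwhile $\TV(p,q)\to q([-1,1])/(2\pi)>1/10$.
\end{proof}

\section{Proof in Section \ref{sec:reverse}}\label{app:C}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
The bijection $T_N\circ\dots\circ T_1$ sends $p$ to $p_N$ and $q_0$ to $q$. The data processing inequality, applied to this map and to its inverse, gives $\Hel(p,q_0)=\Hel(p_N,q)$. For the stated $N$, the bracket in \eqref{eq:main} is at most $2\eps^2$. The last assertion follows from Proposition \ref{prop:suff}(ii).
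\end{proof}

\end{document}
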